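# Robust Federated Meta-Learning Forgets Its Penalty: The Limit and the Path of Training on a Growing Adversarial Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust federated meta-learning aims to minimize a Wasserstein-penalized worst-case loss. Each edge node repeatedly attacks samples from its own pool and returns the results to that pool. We determine what this procedure optimizes as the number $R$ of attack rounds grows. For strongly convex models without spurious stationary inputs, including binary logistic regression, it converges almost surely to a solution of the *unpenalized* problem, whatever penalty $\lambda$ it is given. The worst-case squared error is of exact order $\lambda/\log R$. Before that limit, the averaged iterate approximately solves the problem with penalty $\lambda/\log R$. For losses concave in the input, the sharp approximation factor is $1.1776\ldots$. For the underlying data augmentation method, every convergent run on a smooth network with weight decay ends at a constant predictor. Finally, we show that tying each adversarial sample to its clean ancestor restores the intended solution, at a polynomial rate.

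## I. Introduction

An edge device with a handful of samples cannot afford its own adversarial training. Lin, Yang and Zhang [1] move this work to a federation of source nodes, which meta-learn an initialization for the device to adapt in one gradient step. Their objective is a worst-case loss with a transport penalty $\lambda$, which sets the balance between robustness and accuracy.

Their algorithm, Robust FedML, builds on adversarial data augmentation (ADA) [2]. In each of $R$ rounds, every node draws samples from its pool, attacks them, and appends the results. The parameter $R$ is introduced as a computational budget, so one would expect a larger $R$ to give a better solution.

However, a drawn sample may already be adversarial. Its transport cost is then charged from its current position, and the cost paid by its ancestors is forgotten. The analysis in [1] concerns uniqueness of the minimizer and does not follow the iterates. We therefore ask: *"Which problem does Robust FedML solve when it is given many rounds?"*

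Our contributions are the following.

- We identify the limit. Limit points satisfy equations that do not contain $\lambda$ (Theorem 1). Without spurious stationary inputs, the iterates converge to the solution for $\lambda=0$, at a rate that is tight up to a constant (Theorem 2, Proposition 2).
- We show what is lost in the limit. ADA collapses to a constant predictor. For logistic regression, Robust FedML gives adapted classifiers whose mean direction is that of a single sample (Corollaries 1 and 2).
- We identify the path. Running $R$ rounds divides the penalty by $\log R$, up to an explicit approximation factor that is sharp for losses concave in the input (Theorem 3, Proposition 3).
- We give a variant with the same number of gradient evaluations that converges to the intended solution (Theorem 4).

## II. Related Work

Volpi et al. [2] introduced the pool procedure as a heuristic for the penalized problem. They analyze a single attack and the regularization induced by the surrogate loss. Sinha et al. [3] prove convergence when every attack is charged from a clean sample. The particle dynamics of [4] also keep a fixed clean anchor. Closest to our question, Liang [5] iterates Wasserstein perturbations against a given linear model and finds that the inputs can align in a direction that stalls the next stage of learning. We know of no limit theorem or rate for an accumulating pool coupled to a retrained model.

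The pool is a measure-valued Pólya urn, and the time scale $\log R$ is well known for such urns [6], [7], [8]. Those works use fixed or i.i.d. replacement kernels, whereas ours depends on the whole urn through the trained model. We use standard ideas from stochastic approximation [9], the Frank–Wolfe gap [10], and the averaging of best responses against a no-regret opponent [11].

Theorem 3 is a minimax relative of the correspondence between early stopping and ridge regularization [12], [13]. For least squares, Ali et al. [12] bound the risk of gradient flow by $1.69$ times that of ridge regression. Our comparison concerns a robust objective with a general convex learner, and its constant comes from a different extremal problem.

Accumulating data can prevent collapse in recursive generative training [14]. Corollary 1 shows that accumulation does not prevent collapse under adversarial generation.

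## III. Robust Federated Meta-Learning with a Growing Pool

### A. Problem Formulation

Node $i\in\mathcal S$ has weight $\omega_i$, with $\sum_i\omega_i=1$, and datasets $D_i^{train}$ and $D_i^{test}$. Write $L(\theta,D)$ for the average of a loss $l$ over $D$, and set
$$\phi_i(\theta)=\theta-\alpha\nabla L(\theta,D_i^{train}),\qquad G(\theta)=\sum_i\omega_iL(\phi_i(\theta),D_i^{test}).$$
Inputs lie in a compact convex set $\mathcal X$ of diameter $D$.

We call the clean test samples *roots* and index them by $k$. Root $k$ is the sample $(x_k,y_k)$ at node $i(k)$, and has weight $p_0(k)=\omega_{i(k)}/|D^{test}_{i(k)}|$. Define
$$f_k(\theta,x)=b\,G(\theta)+l\big(\phi_{i(k)}(\theta),(x,y_k)\big).$$
Robust FedML has $b=1$. ADA has one node, $b=0$ and $\alpha=0$.

For a probability vector $p$ on the roots and $\lambda\ge0$, let
$$G^p_\lambda(\theta)=\sum_kp(k)\max_{x\in\mathcal X}\Big\{f_k(\theta,x)-\frac\lambda2\|x-x_k\|^2\Big\},\qquad G^p_\infty(\theta)=\sum_kp(k)f_k(\theta,x_k).$$
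The objective of [1], with quadratic cost, is $G_\lambda^{p_0}$. In $G_0^p$, the adversary may replace an input by any point of $\mathcal X$ at no cost.

### B. Robust FedML

Each pool starts as $D_i^{test}$. Round $r=0,1,\dots$ has two steps.

- **Meta-training.** The federation trains on the current pools and obtains $\theta_r$.
- **Adversarial data generation.** Independently, each node $i$ draws $|D_i^{test}|$ samples uniformly from its pool, with or without replacement. For each drawn input $x$ with root $k$, it appends an exact or approximate solution of
$$x^+\in\arg\max_{u\in\mathcal X}\Big\{f_k(\theta_r,u)-\frac\lambda2\|u-x\|^2\Big\}.\tag{1}$$

The new sample inherits the root and the label, and we write $A_r(k,x)=(k,x^+)$. This is Algorithm 2 of [1] with two conventions: nodes attack the aggregated model, and ascent steps are projected onto $\mathcal X$.

Let $\nu_r$ be the $\omega$-weighted empirical law of the pairs $(k,x)$ in the pools before round $r$. Let $p_r$ be its marginal on the roots. We write $\nu\psi=\int\psi\,d\nu$ and
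$$F(\theta,\nu)=\int f_k(\theta,x)\,d\nu(k,x),\qquad \gamma_r=\frac1{r+2},\qquad h_R=\sum_{r<R}\gamma_r=\log R+O(1).$$

## IV. Performance Analysis

This section answers three questions. (1) Where do the iterates converge? (2) How well does the limit adapt? (3) What do the iterates solve on the way?

### A. Convergence Analysis

**Assumption 1.** Each $f_k$ has a locally Lipschitz gradient in $(\theta,x)$. The models $\theta_r$ lie in a fixed closed ball $\Theta$. Both $\theta_r$ and $A_r$ are determined before the draws of round $r$.

Let $H_{xx}$ be a Lipschitz constant of $\nabla_xf_k(\theta,\cdot)$ for all $k$ and $\theta\in\Theta$. Let $H_+\in[0,H_{xx}]$ be such that all the functions $f_k(\theta,\cdot)-\frac{H_+}2\|\cdot\|^2$ are concave.

**Assumption 2.** For some $\Lambda>0$, every attack satisfies
$$f_k(\theta_r,x^+)-f_k(\theta_r,x)\ge\max_{u\in\mathcal X}\Big\{\langle\nabla_xf_k(\theta_r,x),u-x\rangle-\frac\Lambda2\|u-x\|^2\Big\}.$$

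**Assumption 3.** Each $f_k(\cdot,x)$ is $\mu$-strongly convex on $\mathbb R^d$.

Under Assumption 3, define
$$V(\nu)=\min_\theta F(\theta,\nu),\qquad\hat\theta_r=\arg\min_\theta F(\theta,\nu_r),\qquad\theta^\star_\lambda(p)=\arg\min_\theta G^p_\lambda(\theta).$$
All these minimizers have norm at most $\max_{k,x}\|\nabla_\theta f_k(0,x)\|/\mu$, and we take $\Theta$ to contain that ball.

**Assumption 4.** There is a constant $c_0$ with $\|\theta_r-\hat\theta_r\|\le c_0/\sqrt{r+1}$ for all $r$.

By smoothness, an exact solution of (1) satisfies Assumption 2 for any $\Lambda\ge\lambda+H_{xx}$. So do $T_a\ge1$ projected ascent steps of size $1/\Lambda$ from $x$: the first step gains the stated amount in the penalized objective, and later steps lose nothing. With a larger $\Lambda$, the same argument covers the feature-space cost of [2] for smooth features.

We do not assume globally bounded gradients, which would contradict Assumption 3. The next result shows that Assumptions 3 and 4 hold in the setting of [1]. There, each node takes $T_0$ local steps of size $\beta_r$ on $L(\phi_i,D_i^{test})+L(\phi_i,D_i^{adv})$ between aggregations, where $D_i^{adv}$ holds the appended samples. Attacks occur every $N_0$ aggregations.

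**Proposition 1.** *Suppose every map $\theta\mapsto l(\phi_i(\theta),(x,y))$ is $\mu$-strongly convex and $H$-smooth, with gradient continuous in $(\theta,x)$. Let $\beta\le1/(2H)$. Then Assumption 4 holds for any $T_0$ if $\beta_r=\beta/\sqrt{r+1}$. If $T_0=1$ and $\beta_r=\beta$, then $\|\theta_r-\hat\theta_r\|=O(1/r)$. The constants do not depend on the attack. The hypothesis holds for ridge-regularized binary or multinomial logistic regression when $\alpha$ is small enough.*

*Evolution of the pool.* The constants in the next two lemmas are also independent of the attack.

**Lemma 1.** *Let $\psi_r$ be uniformly bounded functions of $(k,x)$, each determined before the draws of round $r$. Then*
$$\nu_{r+1}\psi_r-\nu_r\psi_r=\gamma_r\,\nu_r(\psi_r\circ A_r-\psi_r)+m_r,$$
*where the $m_r$ are martingale differences, $\sum_r m_r$ converges almost surely, and $\mathbb E\sup_{r\ge n}|\sum_{j\ge r}m_j|=O(n^{-1/2})$. In particular, $p_r$ converges almost surely to a random vector $p$, with $\mathbb Ep=p_0$ and $\mathbb E\sup_{r\ge n}\|p_r-p\|_1=O(n^{-1/2})$. For $|\psi|\le1$,*
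$$\operatorname{Var}\sum_kp(k)\psi(k)\le\sum_i\omega_i^2/|D_i^{test}|.$$

From now on $p$ denotes this limit. It is a bootstrap-like reweighting of the data, of the size of ordinary sampling error. It depends on the draws alone.

Define the mean gain of the attack by $a_r=\int[f_k(\theta_r,x^+)-f_k(\theta_r,x)]\,d\nu_r$.

**Lemma 2.** *Under Assumptions 1, 3 and 4,*
$$V(\nu_{r+1})-V(\nu_r)=\gamma_ra_r+\xi_r,$$
*where $\sum_r\xi_r$ converges almost surely and $\mathbb E\sup_{r\ge n}|\sum_{j\ge r}\xi_j|=O(n^{-1/2})$.*

Thus the pool climbs the function $V$, which contains no penalty.

*Limit points.* Let
$$\Gamma(\theta,k,x)=\max_{u\in\mathcal X}\langle\nabla_xf_k(\theta,x),u-x\rangle\ge0.$$
We call $(\theta,\nu)$ an *unpenalized equilibrium* if $\nabla_\theta F(\theta,\nu)=0$ and $\nu\,\Gamma(\theta,\cdot)=0$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Almost surely on the event that $\theta_r$ converges and $\nabla_\theta F(\theta_r,\nu_r)\to0$, the limit of $\theta_r$ belongs to an unpenalized equilibrium.*

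*(b) If Assumptions 3 and 4 also hold, then almost surely every limit point of $(\theta_r,\nu_r)$, in the weak topology for $\nu_r$, is an unpenalized equilibrium.*

Part (a) needs no convexity. To obtain a unique limit, we exclude spurious stationary inputs.

**Assumption 5.** For some $\chi$, all $k$, all $\theta\in\Theta$ and all $x\in\mathcal X$,
$$\max_{u\in\mathcal X}f_k(\theta,u)-f_k(\theta,x)\le\chi\,\Gamma(\theta,k,x).$$

This holds with $\chi=1$ for losses concave in $x$. It also holds for binary logistic regression, whose loss is convex in $x$ (Appendix E).

**Theorem 2.** *Suppose Assumptions 1–5 hold, and let $M=\max\{\Lambda D^2,\ \max_{\theta\in\Theta,k,x}\Gamma\}$. Then $\theta_r\to\theta_0^\star(p)$ almost surely, and*
$$\mathbb E\|\theta_R-\theta^\star_0(p)\|^2\le\frac{8\chi^2M}{\mu\log R}+O(R^{-1/4}).$$

The penalty affects the speed, through $\Lambda$, and has no effect on the limit.

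### B. Performance Evaluation of Fast Adaptation

We first consider ADA with any architecture whose first layer is linear.

**Corollary 1.** *Let $b=\alpha=0$, $0\in\mathcal X$, $\theta=(W,v)$ and $l=\psi(Wx,v,y)+\frac{\mu_0}2\|W\|^2$ with $\mu_0>0$. Then every unpenalized equilibrium has $W=0$. Hence $W_r\to0$ in both cases of Theorem 1, and the limiting predictor ignores its input.*

Robust FedML differs from ADA in two ways that might protect it: clean data keep half of the weight, and the model is adapted before use. The next result accounts for both.

**Corollary 2.** *Let $b=1$, let $\mathcal X$ be the unit ball, and let $l=\log(1+e^{-y\langle\theta,x\rangle})+\frac{\mu_0}2\|\theta\|^2$ with $y=\pm1$. Let $\bar z_i$ be the mean of $yx$ over $D_i^{test}$, and assume $\zeta=\max_i\|\bar z_i\|<1$. Suppose $\alpha\le1$ and Assumptions 1–4 hold. Then $\theta_r$ converges almost surely to a deterministic point $\theta^\infty$ that is independent of $\lambda$. Adapting $\theta^\infty$ to any source or target dataset gives a model of norm $O(\alpha)$, and*
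$$\sum_i\omega_ie_i=\sum_i\omega_i\bar z_i+O(\alpha).\tag{2}$$
*Here $e_i=\phi_i(\theta^\infty)/\|\phi_i(\theta^\infty)\|$, or a suitable vector in the unit ball if $\phi_i(\theta^\infty)=0$. The constants depend only on $\mu_0$ and $\zeta$.*

To interpret (2), suppose the inputs have unit norm, all $\bar z_i$ equal $\bar z$, and no adapted model vanishes. The best mean normalized margin is $\|\bar z\|$. The adapted source models attain $\|\bar z\|^2+O(\alpha)$ on average, however many samples they adapt on. Using one random signed sample $yx$ as the classifier also attains $\|\bar z\|^2$.

The intended solution behaves differently. At $\alpha=0$ we have $\theta^\infty=0$. But $0\le G^{p_0}_\lambda-G^{p_0}_\infty\le\|\theta\|^2/(2\lambda)$, so $\theta_\lambda^\star(p_0)\ne0$ for every $\lambda>0$ whenever $\sum_i\omega_i\bar z_i\neq0$.

### C. The Effective Penalty after $R$ Rounds

Write $P_\lambda=\min G_\lambda^p$. The difference $P_\lambda-P_\infty$ is the unavoidable increase in loss caused by an adversary with penalty $\lambda$. We compare it with the increase suffered by
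$$\bar\theta_R=\frac1{h_R}\sum_{r<R}\gamma_r\theta_r.$$
Let $C_\star=1.1776\ldots$ be the unique root in $(1,2)$ of
$$C\Big(1+2\log\frac{C}{2(C-1)}\Big)=4.\tag{3}$$
It is the best constant in the following inequality.

**Lemma 3.** *Let $g\ge0$ be bounded and measurable on $[0,1]$, and let $z\ge0$. Suppose that*
$$\int_0^\tau g(g-z)\,dt\le B-\frac{z^2}2\quad\text{for all }\tau\in[0,1].$$
*Then $\int_0^1g^2\,dt\le2B$ and $\int_0^1(1-t)g^2\,dt\le C_\star B$. The second bound is attained by*
$$z=1,\qquad g_\star(t)=\max\Big\{1,\frac{C_\star}{2(C_\star-1+t)}\Big\},\qquad B_\star=\frac12+\int_0^1g_\star(g_\star-1)\,dt.$$

**Theorem 3.** *Fix $\bar\lambda>4H_+$ and put $\kappa=H_+/\bar\lambda$. For each $R$, run $R$ rounds with exact attacks and penalty $\lambda=\bar\lambda h_R$. Suppose Assumptions 1, 3 and 4 hold with constants independent of $R$. Then*
$$G^p_{\bar\lambda}(\bar\theta_R)-P_\infty\le\frac{C_\star+8\kappa}{(1-4\kappa)^2}\,(P_{\bar\lambda}-P_\infty)+e_R,$$
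*where $e_R\ge0$ and $\mathbb Ee_R=O(\log\log R/\log R)$.*

Assumption 5 is not needed, so Theorem 3 covers regularized multinomial logistic regression. For losses concave in the input, $\kappa=0$ and the factor is $C_\star$. In this regime the budget $R$ acts as a second robustness parameter: squaring it asymptotically halves the effective penalty.

## V. Anchored Robust FedML

The preceding results suggest storing the root of each sample. We replace the generation step by the following.

- **Anchored generation.** For each root $k$, draw uniformly one of the $r+1$ pool samples with root $k$. Starting there, take $T_a\ge1$ projected ascent steps of size $1/\Lambda$ on $u\mapsto f_k(\theta_r,u)-\frac\lambda2\|u-x_k\|^2$, and append the result.

Charging the cost from the clean sample follows [3], [4]. The pool now supplies warm starts, and one draw per root keeps $p_r=p_0$.

**Theorem 4.** *Suppose Assumptions 1, 3 and 4 hold, $\lambda>H_+$ and $\Lambda\ge\lambda+H_{xx}$. Put $q=1-(1-(\lambda-H_+)/\Lambda)^{T_a}$. The anchored algorithm satisfies*
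$$\mathbb E\|\theta_R-\theta^\star_\lambda(p_0)\|^2=O(R^{-s})$$
*for every $s<\min\{q,1/2\}$. If $\|\theta_r-\hat\theta_r\|=O(1/r)$, the bound holds for every $s<q$.*

One ascent step per sample is enough. The extra term $H_{\theta x}H_{x\theta}/\mu$ in the condition on $\lambda$ in [1, Theorem 4] is not needed.

## VI. Worst-Case Instances

Two constructions show that the main bounds are tight. Both have one root, $\alpha=0$, exact attacks and $\theta_r=\hat\theta_r$. Both work for $b=0$ and for $b=1$.

**Proposition 2.** *For all $\lambda,\mu,D>0$ and $R\ge1$, there is an instance satisfying Assumptions 1–5 with $\chi=1$ and $M=\lambda D^2$ for which*
$$\mathbb E\|\theta_R-\theta_0^\star(p)\|^2\ge\frac{4M}{27\mu\log(R+1)}.$$

**Proposition 3.** *For every $C<C_\star$, there is an instance of Theorem 3 with $\kappa=0$, $\bar\lambda=1$ and $P_1>P_\infty$ such that, with probability tending to one as $R\to\infty$,*
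$$G_1^p(\bar\theta_R)-P_\infty\ge C\,(P_1-P_\infty).$$

## VII. Conclusion

Attacking a pool that contains earlier attacks changes the problem being solved. The procedure first behaves as if its penalty were $\lambda/\log R$ and eventually loses the penalty altogether. Anchoring each attack at its root removes this effect.

The results are asymptotic in $R$ and do not conflict with the experiments of [1], which use $R=2$. They require a compact input domain. Proposition 1 does not cover a constant meta step with $T_0>1$, and for nonconvex models our conclusion is conditional on convergence.

## Appendix A. Proof of Proposition 1

Throughout the appendices, $c$ denotes a deterministic constant that may change from line to line.

Let $\nu_r^+$ be the weighted empirical law of the samples appended in round $r$. Then
$$\nu_{r+1}=(1-\gamma_r)\nu_r+\gamma_r\nu_r^+.\tag{4}$$
Hence $\|\nabla_\theta F(\hat\theta_r,\nu_{r+1})\|\le c\gamma_r$, and strong convexity gives
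$$\|\hat\theta_{r+1}-\hat\theta_r\|\le c\gamma_r,\qquad0\le F(\hat\theta_r,\nu_{r+1})-V(\nu_{r+1})\le c\gamma_r^2.\tag{5}$$

Let $r\ge1$. Clean samples make up a fraction $1/(r+1)$ of each pool. So the gradient of the global training objective differs from $\nabla_\theta F(\cdot,\nu_r)$ by $O(1/r)$ on bounded sets.

Every local step is a $(1-\beta_r\mu)$-contraction. The same is therefore true of the map $\Psi$ consisting of $T_0$ local steps and an aggregation. Expanding the steps at $\hat\theta_r$ gives
$$\|\Psi(\hat\theta_r)-\hat\theta_r\|\le c\big(\beta_r/r+\beta_r^2(T_0-1)\big)\le c/r$$
for both schedules. By (5), the error $\epsilon_r=\|\theta_r-\hat\theta_r\|$ satisfies $\epsilon_r\le(1-\beta_r\mu)\epsilon_{r-1}+c/r$. Induction gives $\epsilon_r=O(r^{-1/2})$ for the first schedule and $\epsilon_r=O(1/r)$ for the second.

Now consider logistic regression with ridge weight $\mu_0$. Put $L_i=L(\cdot,D_i^{train})$ and $J_i=I-\alpha\nabla^2L_i(\theta)$. As in [15], we differentiate through the adaptation step:
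$$\nabla^2(l\circ\phi_i)=J_i\nabla^2l(\phi_i)J_i-\alpha\nabla^3L_i(\theta)[\nabla l(\phi_i)].$$
Here $J_i=I+O(\alpha)$, $\mu_0I\preceq\nabla^2l\preceq cI$, and $\nabla^3L_i$ is bounded. Also $\nabla l(\phi_i)=\mu_0(1-\alpha\mu_0)\theta+O(1)$. It therefore suffices to bound $\nabla^3L_i(\theta)[\theta]$ uniformly in $\theta$.

Evaluated on two unit vectors, this is an average of joint third cumulants of the logits $u$ and two bounded variables, under the law $\operatorname{softmax}(u)$. Each is at most
$$c\,\mathbb E|u-\mathbb Eu|\le2c\sum_j(u_{\max}-u_j)e^{-(u_{\max}-u_j)}$$
in absolute value, which is bounded. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Lemma 1.* By (4), the identity holds with $m_r=\gamma_r[\nu_r^+\psi_r-\nu_r(\psi_r\circ A_r)]$. Uniform sampling makes this a martingale difference, and $|m_r|\le c\gamma_r$. Since $\sum_{r\ge n}\gamma_r^2\le1/n$, the series converges, and Doob's inequality gives the tail bound.

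If $\psi$ depends only on the root, then $\psi\circ A_r=\psi$. Taking indicators gives the claims on $p_r$. For $|\psi|\le1$, the conditional variance of $m_r$ is at most $\gamma_r^2\sum_i\omega_i^2/|D_i^{test}|$, and $\sum_r\gamma_r^2<1$. ∎

*Lemma 2.* Apply Lemma 1 to $\psi_r(k,x)=f_k(\hat\theta_r,x)$. By Assumption 4, the drift is $\gamma_ra_r+O(r^{-3/2})$. By (5), the left side is $V(\nu_{r+1})-V(\nu_r)+O(\gamma_r^2)$. Thus $\xi_r=m_r+O(r^{-3/2})$. ∎

## Appendix C. Proof of Theorem 1

Let $M$ be as in Theorem 2 and put $s_r=\nu_r\Gamma(\theta_r,\cdot)$. In Assumption 2, move from $x$ a fraction $\Gamma/M$ of the way to a maximizer in the definition of $\Gamma$. This shows that the attack gains at least $\Gamma^2/(2M)$. By Jensen's inequality,
$$a_r\ge s_r^2/(2M).\tag{6}$$

(a) For fixed $\theta\in\Theta$, let $a_r(\theta)=\int[f_k(\theta,x^+)-f_k(\theta,x)]\,d\nu_r$, where $x^+$ is still the attack of round $r$. By Lemma 1, $\sum_{r<R}\gamma_ra_r(\theta)$ is almost surely bounded in $R$. This holds simultaneously on a countable dense subset of $\Theta$.

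Suppose $\theta_r\to\theta^\infty$. Since $|a_r-a_r(\theta)|\le c\|\theta_r-\theta\|$, every $\theta$ in the dense set gives
$$\limsup_R h_R^{-1}\sum_{r<R}\gamma_ra_r\le c\|\theta^\infty-\theta\|.$$
So the weighted averages of $a_r$ tend to zero, and (6) gives $\liminf s_r=0$. Choose a subsequence along which $s_r\to0$ and $\nu_r$ converges weakly. Both equilibrium conditions pass to the limit by continuity.

(b) Since $V$ is bounded, Lemma 2 gives $\sum_r\gamma_ra_r<\infty$. Put $\hat s_r=\nu_r\Gamma(\hat\theta_r,\cdot)$. As $\Gamma$ is Lipschitz in $\theta$, we have $\hat s_r=s_r+O(r^{-1/2})$. Then (6) gives $\sum_r\gamma_r\hat s_r^2<\infty$.

By (4) and (5), $|\hat s_{r+1}-\hat s_r|\le c\gamma_r$. Hence $|\hat s_{r+1}^3-\hat s_r^3|\le c\gamma_r(\hat s_r^2+\gamma_r^2)$ is summable, and $\hat s_r$ converges. Its limit is zero because $\sum_r\gamma_r=\infty$. Finally, $\nabla_\theta F(\hat\theta_r,\nu_r)=0$ and $\theta_r-\hat\theta_r\to0$, so every limit point is an unpenalized equilibrium. ∎

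## Appendix D. Proof of Theorem 2

Let $\Delta_r=\min G_0^p-V(\nu_r)$. Evaluating $G_0^p$ at $\hat\theta_r$ and using Assumption 5,
$$\Delta_r\le\chi s_r+c\big(\|p_r-p\|_1+r^{-1/2}\big).$$
For $R\ge9$, set $n=\lfloor\sqrt R\rfloor-2$, so that $\sum_{r=n}^{R-1}\gamma_r\ge\frac12\log R$. Define
$$N_n=\sup_{r\ge n}\Big\{\Big|\sum_{j\ge r}\xi_j\Big|+c\big(\|p_r-p\|_1+r^{-1/2}\big)\Big\},\qquad U_r=\Delta_r-\sum_{j\ge r}\xi_j-N_n.$$
By Lemmas 1 and 2, $\mathbb EN_n=O(R^{-1/4})$ and $N_n\to0$ almost surely. For $r\ge n$ we have $U_r\le\chi s_r$ and $U_{r+1}=U_r-\gamma_ra_r$.

If $U_R>0$, then $U_r\ge U_{r+1}>0$ for $n\le r<R$, and (6) gives
$$\frac1{U_{r+1}}-\frac1{U_r}=\frac{\gamma_ra_r}{U_rU_{r+1}}\ge\frac{\gamma_r}{2\chi^2M}.$$
Summing shows that $U_R\le4\chi^2M/\log R$. This bound is trivial if $U_R\le0$.

Write $\theta^\star=\theta_0^\star(p)$. Since $F(\theta^\star,\nu_R)\le G_0^{p_R}(\theta^\star)$, strong convexity yields
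$$\frac\mu2\|\hat\theta_R-\theta^\star\|^2\le F(\theta^\star,\nu_R)-V(\nu_R)\le\Delta_R+cN_n\le\frac{4\chi^2M}{\log R}+cN_n.$$
Assumption 4 now gives both claims. ∎

## Appendix E. Proofs of Corollaries 1 and 2

*Corollary 1.* The chain rule gives $\langle\nabla_Wl,W\rangle=\langle\nabla_xl,x\rangle+\mu_0\|W\|^2$. Taking $u=0$ in the definition of $\Gamma$ gives $\langle\nabla_xl,x\rangle\ge-\Gamma$. At an unpenalized equilibrium, integration against $\nu$ yields $0\ge\mu_0\|W\|^2$. ∎

*Corollary 2.* Put $\ell(t)=\log(1+e^{-t})$. For a sample with margin $t=y\langle\phi_i,x\rangle$, the left side of Assumption 5 is at most $t+\|\phi_i\|$, while $\Gamma=(t+\|\phi_i\|)/(1+e^t)$. So Assumption 5 holds on the bounded set $\Theta$, and Theorem 2 applies.

The roots of node $i$ have total $p$-weight $\omega_i$. Hence
$$G_0^p(\theta)=\sum_i\omega_i\Big[L(\phi_i,D_i^{test})+\ell(-\|\phi_i\|)+\frac{\mu_0}2\|\phi_i\|^2\Big],$$
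which does not depend on $p$. From $\ell(t)\ge\log2-t/2$ we get
$$G_0^p(\theta)\ge2\log2+\frac{1-\zeta}2\sum_i\omega_i\|\phi_i(\theta)\|.$$
Also $\|\phi_i(0)\|\le\alpha/2$, so $G_0^p(0)\le2\log2+O(\alpha)$. It follows that $\sum_i\omega_i\|\phi_i(\theta^\infty)\|=O(\alpha)$. The adaptation maps of any two datasets differ by at most $2\alpha$ at every point. So every adapted model has norm $O(\alpha)$.

Stationarity at $\theta^\infty$ gives subgradients $e_i$ of the norm at $\phi_i$ such that
$$\sum_i\omega_iJ_i\big[\nabla L(\phi_i,D_i^{test})-\ell'(-\|\phi_i\|)e_i+\mu_0\phi_i\big]=0.$$
Here $J_i=I+O(\alpha)$ and each bracket equals $(e_i-\bar z_i)/2+O(\alpha)$. This proves (2). ∎

## Appendix F. Proof of Lemma 3

The function $1+2\log\frac C{2(C-1)}-\frac4C$ has derivative $\frac{2C-4}{C^2(C-1)}<0$ on $(1,2)$ and decreases from $+\infty$ to $-1$. So (3) has a unique root. Write $C=C_\star$.

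Let $S=\int_0^1g^2$. The hypothesis at $\tau=1$ gives $S\le B-z^2/2+z\sqrt S\le B+S/2$, which is the first bound.

For the second, put $I(\tau)=\int_0^\tau g(g-z)$ and $w(t)=\min\{C,2(1-t)\}$. The weight $w$ is nonincreasing, with $w(0)=C$ and $w(1)=0$. Integration by parts gives
$$\int_0^1w\,g(g-z)=\int_0^1(-w')I\le C(B-z^2/2).\tag{7}$$
Maximizing a concave quadratic in $g$ gives, for $t<1$,
$$(1-t)g^2-w\,g(g-z)\le\frac{z^2w^2}{4(w-1+t)}.\tag{8}$$
Split the integral at $t=1-C/2$. By (3), the right side of (8) integrates to
$$z^2\Big[\frac{C^2}4\log\frac C{2(C-1)}+\frac{C^2}8\Big]=\frac{Cz^2}2.$$
Adding (7) proves the bound.

For $z=1$, the function $g_\star$ attains equality in (8). Its $I$ is nondecreasing and equals $B_\star-\frac12$ on $[1-C/2,1]$. So the hypothesis holds, and (7) is also an equality. ∎

## Appendix G. Proof of Theorem 3

Let $R$ be large. Put $h=h_R$, $n=\lceil h^2\rceil$ and $t_r=h_r/h$, so that $t_n=O(\log h/h)$. We write $X\preccurlyeq Y$ if $X\le Y+e$ for a random $e\ge0$ with $\mathbb Ee=O(\log h/h)$, where $e$ does not depend on the running index $r$ or $\tau$. We write $X\approx Y$ if this holds in both directions.

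Let $\theta\in\Theta$ and $\lambda'>H_+$, and let $x'$ maximize $f_k(\theta,\cdot)-\frac{\lambda'}2\|\cdot-x\|^2$ on $\mathcal X$. By strong concavity, every $u\in\mathcal X$ satisfies
$$f_k(\theta,u)-\frac{\lambda'}2\|u-x\|^2\le f_k(\theta,x')-\frac{\lambda'}2\|x'-x\|^2-\frac{\lambda'-H_+}2\|u-x'\|^2.\tag{9}$$

*Step 1: rescaling time.* Optimality in (1) gives $\|x^+-x\|\le c/h$, and hence $0\le a_r\le c/h$. Define the bounded function $g(t)=\sqrt{ha_r}$ for $t\in[t_r,t_{r+1})$, and put $S=\int_0^1g^2$.

Let $v_r^2=\int\|x^+-x\|^2d\nu_r$. Taking $u=x$ in (9) gives $a_r\ge(\lambda-H_+/2)v_r^2$. Therefore
$$\sqrt{\bar\lambda}\sum_{j=n}^{r-1}\gamma_jv_j\preccurlyeq\int_0^{t_r}g,\qquad n\le r\le R.\tag{10}$$

By Lemma 1, $\mathbb E\int\|x-x_k\|\,d\nu_n\le ch_n/h$ and $\mathbb E\sup_{r\ge n}\|p_r-p\|_1=O(1/h)$. Thus $\nu_n\psi\approx\sum_kp(k)\psi(k,x_k)$, uniformly over functions with a given bound and Lipschitz constant. In particular, $V(\nu_n)\approx P_\infty$. Lemma 2 then gives
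$$V(\nu_r)-P_\infty\approx\int_0^{t_r}g^2,\qquad n\le r\le R.\tag{11}$$

Now let $\psi(k,\cdot)$ be polynomials of degree at most two with uniformly bounded coefficients. Then
$$\nu_r\psi-\sum_kp(k)\psi(k,x_k)\approx\sum_{j=n}^{r-1}\gamma_j\,\nu_j(\psi\circ A_j-\psi).\tag{12}$$
The coefficients may depend on the whole run. Indeed, it suffices to apply Lemma 1 to the finitely many monomials supported on one root and use linearity.

*Step 2: the spread of the pool.* Put $\rho^2=\max_{n\le r\le R}\int\|x-x_k\|^2d\nu_r$. Apply (12) to $\psi=\|x-x_k\|^2$. By the Cauchy–Schwarz inequality,
$$\rho^2\preccurlyeq\sum_{j=n}^{R-1}\gamma_j(2\rho v_j+v_j^2).$$
Since $\sum_{j<R}\gamma_jv_j^2=O(1/h)$, (10) yields $\bar\lambda\rho^2\preccurlyeq2\rho\sqrt{\bar\lambda S}\le\bar\lambda\rho^2/2+2S$. Hence
$$H_+\rho^2\preccurlyeq4\kappa S.\tag{13}$$

*Step 3: a constraint on $g$.* Let $\theta^\star=\theta^\star_{\bar\lambda}(p)$, and let $x_k+w_k$ be the inner maximizers in $G^p_{\bar\lambda}(\theta^\star)$. Denote their penalized values by $f_k^\star$, so that $\sum_kp(k)f_k^\star=P_{\bar\lambda}$. Rearranging (9) with anchor $x_k$ and $\lambda'=\bar\lambda$ gives, for all $x\in\mathcal X$,
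$$f_k(\theta^\star,x)\le f_k^\star+\frac{H_+}2\|x-x_k\|^2+(\bar\lambda-H_+)\Big(\langle w_k,x-x_k\rangle-\frac12\|w_k\|^2\Big).\tag{14}$$

Define $z\ge0$ by $z^2=(\bar\lambda-H_+)\sup_{j\ge n}\sum_kp_j(k)\|w_k\|^2$. Then $z^2\approx(\bar\lambda-H_+)\sum_kp_r(k)\|w_k\|^2$ for $r\ge n$. By (12), the Cauchy–Schwarz inequality and (10),
$$(\bar\lambda-H_+)\int\langle w_k,x-x_k\rangle\,d\nu_r\preccurlyeq z\int_0^{t_r}g.$$

Integrate (14) against $\nu_r$, and use $V(\nu_r)\le F(\theta^\star,\nu_r)$, (11) and (13). With $\Pi=P_{\bar\lambda}-P_\infty$, we obtain
$$\int_0^\tau g(g-z)\preccurlyeq\Pi+2\kappa S-\frac{z^2}2$$
for $\tau=t_n,\dots,t_R$. The integrand is bounded, and every point of $[0,1]$ is within $O(\log h/h)$ of this grid. So the inequality holds for all $\tau\in[0,1]$.

Apply Lemma 3 on each sample path, including the error term in $B$. Its first bound gives $S\preccurlyeq2\Pi+4\kappa S$. Together with its second bound, this yields
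$$S\preccurlyeq\frac{2\Pi}{1-4\kappa},\qquad\int_0^1(1-t)g^2\preccurlyeq\frac{C_\star\Pi}{1-4\kappa}.\tag{15}$$

*Step 4: the averaged model.* Let $u_k$ be the inner maximizers in $G^p_{\bar\lambda}(\bar\theta_R)$. Put
$$Y=G^p_{\bar\lambda}(\bar\theta_R)-P_\infty,\qquad\delta^2=\sum_kp(k)\|u_k-x_k\|^2.$$
Taking $u=x=x_k$ in (9) gives $Y\ge(\bar\lambda-H_+)\delta^2/2$. Hence $H_+\delta^2\le4\kappa Y$.

Now apply (9) to the attack of round $r$, with $u=u_k$. Since $\|x^+-x\|\le c/h$,
$$\begin{aligned}f_k(\theta_r,u_k)\le{}&f_k(\theta_r,x^+)+\frac\lambda2\big(\|u_k-x\|^2-\|u_k-x^+\|^2\big)\\&+H_+\|u_k-x_k\|^2+H_+\|x-x_k\|^2+\frac ch.\end{aligned}$$
Integrate against $\nu_r$, multiply by $\gamma_r/h$, and sum over $n\le r<R$. The terms are bounded as follows.

- The left side is $\succcurlyeq\sum_kp(k)f_k(\bar\theta_R,u_k)$, by convexity in $\theta$. The omitted rounds have total weight $t_n$.
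- For $r\ge n$, $\int f_k(\theta_r,x^+)\,d\nu_r=F(\theta_r,\nu_r)+a_r=V(\nu_r)+O(1/h)$. By (11), the weighted sum of these terms is $\approx P_\infty+\int_0^1(1-t)g^2$.
- Since $\lambda/h=\bar\lambda$, (12) with $\psi=\|u_k-x\|^2$ shows that the second term contributes $\preccurlyeq\bar\lambda\delta^2/2$.
- The remaining terms contribute $\preccurlyeq H_+\delta^2+H_+\rho^2$.

We have $G^p_{\bar\lambda}(\bar\theta_R)=\sum_kp(k)f_k(\bar\theta_R,u_k)-\bar\lambda\delta^2/2$. So (13) and (15) give
$$Y\preccurlyeq\int_0^1(1-t)g^2+4\kappa S+4\kappa Y\preccurlyeq\frac{C_\star+8\kappa}{1-4\kappa}\,\Pi+4\kappa Y.$$
Rearranging proves the theorem. ∎

## Appendix H. Proof of Theorem 4

Put $\tilde f_k=f_k-\frac\lambda2\|x-x_k\|^2$, and define $\tilde F$, $\tilde V$ and $\tilde a_r$ from $\tilde f_k$. The minimizers $\hat\theta_r$ are unchanged. Drawing once per root is unbiased for $\nu_r$, so the proofs of Lemmas 1 and 2 apply.

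The function $\tilde f_k(\theta,\cdot)$ is $(\lambda-H_+)$-strongly concave and $\Lambda$-smooth. Compare a projected step with the point a fraction $(\lambda-H_+)/\Lambda$ of the way to the maximizer. This shows that each step removes at least that fraction of the remaining gap in value. Hence
$$\tilde a_r\ge q\big[G_\lambda^{p_0}(\theta_r)-\tilde F(\theta_r,\nu_r)\big]\ge q\tilde\Delta_r-c\|\theta_r-\hat\theta_r\|,$$
where $\tilde\Delta_r=\min G_\lambda^{p_0}-\tilde V(\nu_r)\ge0$. The proof of Lemma 2 now gives
$$\mathbb E\tilde\Delta_{r+1}\le(1-q\gamma_r)\,\mathbb E\tilde\Delta_r+c\gamma_r\big(\gamma_r+\mathbb E\|\theta_r-\hat\theta_r\|\big).$$
Since $\prod_{j=r+1}^{R-1}(1-q\gamma_j)\le c((r+1)/R)^q$, we get $\mathbb E\tilde\Delta_R=O(R^{-s})$ in the stated ranges.

Finally, $\tilde F(\cdot,\nu_R)\le G_\lambda^{p_0}$, so strong convexity gives $\frac\mu2\|\hat\theta_R-\theta_\lambda^\star(p_0)\|^2\le\tilde\Delta_R$. Assumption 4 transfers the bound to $\theta_R$. ∎

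## Appendix I. Proofs of Propositions 2 and 3

With one root $x_1$ and $\alpha=0$, any function $f$ arises from a loss: take $l=f$ if $b=0$, and $l(\theta,x)=f(\theta,x)-\frac12f(\theta,x_1)$ if $b=1$. Let $\bar x_r$ be the mean of the pool.

*Proposition 2.* Take $\mathcal X=[0,D]$, $x_1=D$, and
$$f(\theta,x)=\frac\mu2\theta^2-\eta\theta x,\qquad\eta=\sqrt{\frac{\mu\lambda}{3h_R}},\qquad\Theta=[-\eta D/\mu,\ \eta D/\mu].$$
Then $\Lambda=\lambda$, $\chi=1$, $\Gamma\le\eta^2D^2/\mu\le\lambda D^2$ and $\theta_0^\star=0$.

We have $\theta_r=\eta\bar x_r/\mu$ and $x^+\ge x-\bar x_r/(3h_R)$. Therefore
$$\mathbb E\bar x_R\ge D\prod_{r<R}\Big(1-\frac{\gamma_r}{3h_R}\Big)\ge\frac{2D}3.$$
Jensen's inequality gives $\mathbb E\theta_R^2\ge4\lambda D^2/(27\mu h_R)$, and $h_R\le\log(R+1)$. ∎

*Proposition 3.* We build an instance whose pool moves at the extremal speed $g_\star$.

Let $x(t)=\int_0^tg_\star$. Define $V_0$ on $\mathbb R$ by $V_0(0)=0$ and $V_0'(x(t))=g_\star(t)$, extending $V_0'$ by constants outside $[0,x(1)]$. Then $V_0$ is concave, $V_0'$ is Lipschitz with values in $[1,4]$, and $V_0(x(t))=\int_0^tg_\star^2$.

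Let $Q\subset\mathbb R^2$ be the convex hull of the intercept–slope pairs of the tangent lines of $V_0$. This set is compact and contains $(B_\star-\frac12,1)$, the tangent at $x(1)$. Moreover, $V_0(x)=\min_{\theta\in Q}(\theta^{(1)}+\theta^{(2)}x)$. Take $\mathcal X=[-7,7]$, $x_1=0$ and
$$f(\theta,x)=\theta^{(1)}+\theta^{(2)}x+\frac\varepsilon2\|\theta\|^2+\frac1{2\varepsilon}\operatorname{dist}(\theta,Q)^2.$$
This function has a Lipschitz gradient, is strongly convex in $\theta$, and is affine in $x$.

Let $\hat\theta(x)$ be its minimizer in $\theta$ and $V_\varepsilon(x)$ its minimum. Comparing $\hat\theta(x)$ with its projection onto $Q$ shows that $\operatorname{dist}(\hat\theta(x),Q)=O(\varepsilon)$ on $[-8,8]$. So $V_\varepsilon=V_0+O(\varepsilon)$ there, and concavity implies that $V_\varepsilon'\to V_0'$ uniformly on $\mathcal X$. In addition,
$$\hat\theta^{(2)}(x)=V_\varepsilon'(x),\qquad\hat\theta^{(1)}(x)=V_\varepsilon(x)-xV_\varepsilon'(x)+O(\varepsilon).\tag{16}$$
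Fix $\varepsilon$ small enough that $0\le V'_\varepsilon\le5$ on $\mathcal X$, and let $\lambda=h=h_R\ge5$.

Since $f$ is affine in $x$, we have $\theta_r=\hat\theta(\bar x_r)$. The attack adds $V_\varepsilon'(\bar x_r)/h$ to the drawn sample $X_r$ and clips the result at $7$. Let $\sigma_r^2$ be the variance of the pool. Clipping does not increase the distance to $\bar x_r$, so
$$\mathbb E\sigma_{r+1}^2\le\mathbb E\sigma_r^2+25\gamma_r/h^2.$$
Hence $\mathbb E\sigma_r^2\le25/h$ for $r\le R$. The mean satisfies
$$\bar x_{r+1}-\bar x_r=\frac{\gamma_r}hV_\varepsilon'(\bar x_r)+\gamma_r(X_r-\bar x_r)-\gamma_rd_r,$$
where the clipped amount $d_r\in[0,5/h]$ vanishes unless $X_r>6$.

The middle terms are martingale differences of total variance at most $25/h$. So their partial sums tend to zero uniformly in probability, and $\max_{r\le R}\bar x_r\le5.5$ with probability tending to one. When $\bar x_r\le5.5$, Chebyshev's inequality bounds the conditional probability of $X_r>6$ by $4\sigma_r^2$. Thus $\sum_{r<R}\gamma_rd_r\to0$ in probability.

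Since $\dot x=V_0'(x)$, Gronwall's inequality gives
$$\max_{r\le R}|\bar x_r-x(h_r/h)|\le c\sup_{\mathcal X}|V_\varepsilon'-V_0'|+o_P(1).$$
Let $R\to\infty$ and then $\varepsilon\to0$. By (16) and the equality case of Lemma 3, $\bar\theta_R$ approaches, in probability,
$$\int_0^1\big(V_0(x(t))-x(t)g_\star(t),\ g_\star(t)\big)\,dt=\Big(C_\star B_\star-\frac{x(1)^2}2,\ x(1)\Big).$$

Choosing $x=\bar\theta_R^{(2)}\in\mathcal X$ in the inner maximum gives
$$G_1^p(\bar\theta_R)\ge\bar\theta_R^{(1)}+\tfrac12\big(\bar\theta_R^{(2)}\big)^2,$$
and the right side approaches $C_\star B_\star$.

On the other hand, $P_\infty=V_\varepsilon(0)=O(\varepsilon)$. Evaluating $G_1^p$ at $(B_\star-\frac12,1)$ gives $P_1\le B_\star+O(\varepsilon)$. Also $P_1\ge V_\varepsilon(1)-\frac12\ge\frac12-O(\varepsilon)$, so $P_1>P_\infty$. Taking $\varepsilon$ small enough proves the proposition. ∎
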